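\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\newtheorem{mylemma}{Lemma}
\newtheorem{myCo}{Corollary}
\newtheorem{mytheorem}{Theorem}
\newcommand{\var}{\mathrm{var}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\title{The exact power law and the memory of the monkey}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Let a random text be typed on $n\ge2$ letters with no stop symbol, the conditional probabilities of letters being bounded away from zero. Let $p(r)$ be the $r$th largest probability of a word. For independent letters Bochkarev and Lerner showed that $r\,p(r)$ tends to the inverse of the entropy under a nonlattice condition. We determine how much dependence this law tolerates. Let $v_k\downarrow0$ bound the influence of all letters but the last $k$ on the logarithm of the probability of the next letter. We prove that the law holds for all nonlattice sources obeying this bound if and only if
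$\liminf_{m\to\infty}(\ln m)^{-1}\sum_{k<m}v_k^2=0$.
Thus the rate $o(k^{-1/2})$ is sufficient, and the rate $\eps k^{-1/2}$ is insufficient for every $\eps>0$. The counterexamples are stationary and mixing, and their conditional probabilities are uniformly close to those of any prescribed independent letters. At the rate $\eps k^{-1/2}$, $\eps\le1$, they make $r\,p(r)$ oscillate with an amplitude of order $\eps$, which is the largest possible order. Below the threshold a stationary source violates the law only if it is a lattice Markov chain of finite order.
\end{abstract}

{\it Key words:} Power law, Monkey model, Entropy, Chains with infinite memory, Renewal theorem, Martingales.

\section{Introduction. The main results}

The monkey model is the simplest mechanism that produces Zipf's law. Letters are typed at random, all words are listed from the most probable to the least probable, and one studies the probability $p(r)$ of the word of rank $r$. For independent letters $p(r)$ lies between two constant multiples of a power of $r$ \cite{CM,BL12}. Markov chains were considered in \cite{EFP,BL14}.

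Bochkarev and Lerner \cite{BL} replaced the two constants by one. Their theorem has two equivalent forms, with and without a stop symbol, and we work with the second \cite[Theorem~2]{BL}. If the letters are independent with probabilities $p_1,\ldots,p_n$ and some ratio $\ln p_a/\ln p_b$ is irrational, then the \textit{exact power law}
\begin{equation}
\label{eq:law}
\lim_{r\to\infty} r\,p(r)=1/h
\end{equation}
holds, where $h$ is the entropy. They ended by asking about dependent letters. For finite Markov chains such an asymptotic formula follows from the counting of paths in weighted graphs \cite{KSS}. Memory that fades geometrically is covered by the renewal theorems of Lalley \cite{Lalley} and Kombrink \cite{Kombrink} and by Vall\'ee's theory of dynamical sources \cite{Vallee,CMD}. Our purpose is to find the point at which such extensions must stop.

A \textit{source} is a positive function $P$ on the finite words over $\{1,\ldots,n\}$, $n\ge2$, which equals 1 at the empty word and satisfies $P(x)=\sum_aP(xa)$. It is \textit{stationary} if also $P(x)=\sum_aP(ax)$. Put
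\[
P(w|x)=P(xw)/P(x),\qquad I(w|x)=-\ln P(w|x),\qquad I(w)=-\ln P(w).
\]
We include in the definition the requirement that, for some $\Lambda<\infty$,
\begin{equation}
\label{eq:Lambda}
I(a|x)\le\Lambda\quad\mbox{for all letters $a$ and words $x$.}
\end{equation}
Then $I(a|x)\ge-\ln(1-e^{-\Lambda})\ge e^{-\Lambda}$. In (\ref{eq:law}) we now understand $h$ as the entropy rate $\lim m^{-1}\sum_{|w|=m}P(w)I(w)$, where $|w|$ is the length of $w$. For every source $r\,p(r)$ stays between two positive constants (Lemma~\ref{lem:basic}). The issue is therefore the size of the \textit{oscillation}
\[
\Omega(P)=\ln\frac{\limsup_{r\to\infty} r\,p(r)}{\liminf_{r\to\infty} r\,p(r)}.
\]

Write $x\sim_ky$ if the words $x$ and $y$ have a common suffix of length $k$. Memory is measured by the \textit{variations}
\[
\var_k=\sup\{|I(a|x)-I(a|y)|:\ x\sim_ky,\ 1\le a\le n\},\qquad k\ge0.
\]
The source is a Markov chain of finite order if $\var_k=0$ for some $k$. If $\var_k\to0$, then every nonempty word $w$ has a \textit{period} $\ell(w)=\lim_{j\to\infty}I(w|w^j)$, and
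\begin{equation}
\label{eq:period}
|I(w|xw^j)-\ell(w)|\le|w|\,\var_j\quad\mbox{for all $x$ and $j$.}
\end{equation}
Such a source is called \textit{lattice} if all its periods belong to $\tau\mathbb Z$ for some $\tau>0$, and \textit{nonlattice} otherwise. For independent letters $\ell(a)=-\ln p_a$, and being nonlattice is precisely the irrationality condition of \cite{BL}.

For a nonincreasing sequence $\mathbf v=(v_0,v_1,\ldots)$ put
\[
\beta(\mathbf v)=\liminf_{m\to\infty}\frac1{\ln m}\sum_{k<m}v_k^2 .
\]

\begin{mytheorem}[main]
\label{th:main}
Let $n\ge2$ and let $\mathbf v$ be a positive nonincreasing sequence tending to zero. The following statements are equivalent.

1. $\beta(\mathbf v)=0$.

2. Every nonlattice source on $n$ letters with $\var_k\le v_k$ for all $k$ obeys (\ref{eq:law}).

3. Every stationary mixing nonlattice source on $n$ letters with $\var_k\le v_k$ for all $k$ obeys (\ref{eq:law}).
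\end{mytheorem}

This follows from two quantitative results. Let $\beta(P)$ be the value of $\beta$ on the sequence $(\var_k)$. If it is finite, then $\var_k\to0$.

\begin{mytheorem}[the upper bound]
\label{th:upper}
Let $\beta(P)<\infty$. Assume that $P$ is nonlattice, or that $P$ is stationary and is not a Markov chain of finite order. Then
\[
\Omega(P)\le C\sqrt{\beta(P)},
\]
where $C$ depends only on $\Lambda$. If $\beta(P)=0$, then $h$ exists and (\ref{eq:law}) holds.
\end{mytheorem}

\begin{myCo}
\label{co:stat}
A stationary source with $\beta(P)=0$ violates (\ref{eq:law}) if and only if it is a lattice Markov chain of finite order.
\end{myCo}

\begin{mytheorem}[the example]
\label{th:example}
Let $\mathbf p=(p_1,\ldots,p_n)$, $n\ge2$, be a positive probability vector. Let $\mathbf v$ be a positive nonincreasing sequence tending to zero, with $\beta(\mathbf v)>0$. There is $c=c(\mathbf p,\mathbf v)>0$ such that for every $\eps\in(0,1]$ some stationary mixing source $P$ has the following properties.

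1. $|I(a|x)+\ln p_a|\le\eps v_0$ for all $a,x$, and $\var_k\le\eps v_k$ for all $k$.

2. $\ell(a)=-\ln p_a$ for every letter $a$.

3. $\Omega(P)\ge c\eps$.
\end{mytheorem}

In Theorem~\ref{th:main}, statement~1 implies statement~2 by Theorem~\ref{th:upper}, and statement~3 is a special case of statement~2. If $\beta(\mathbf v)>0$, then Theorem~\ref{th:example} with $\ln p_1/\ln p_2$ irrational refutes statement~3. For $v_k=(k+1)^{-1/2}$ these examples have a common $\Lambda$ and satisfy $\beta(P)\le\eps^2$. So the square root in Theorem~\ref{th:upper} has the right order.

Squares of variations are familiar from a different problem, the uniqueness of a stationary law with given conditional probabilities. Uniqueness holds if $\sum\var_k^2<\infty$ \cite{JO}, if $\var_k=o(k^{-1/2})$ \cite{JOP}, and even if $\limsup\sqrt k\,\var_k<2$ \cite{BCJO}. By the last result, our examples with $v_k=(k+1)^{-1/2}$ lie inside the region of uniqueness. The exact power law has no such margin, since an arbitrarily small constant in front of $k^{-1/2}$ can destroy it.

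From \cite{JO,JOP} and from Berbee \cite{Berbee} we take two ideas. Likelihood ratios are governed by sums of squared variations, and a coupling that eventually fails is still useful if it lasts long enough. Here one must also control the difference $I(w|x)-I(w|y)$. Kesten's general renewal theorem \cite{Kesten} assumes, in effect, that this difference can be kept small forever for nearby $x$ and $y$. Our hypothesis allows $\sum\var_k^2=\infty$ and gives no such bound. The example is related in spirit to the failure of Liv\v sic-type rigidity for functions of low regularity \cite{Quas,JZ}. Its specific difficulty is that the function must be the logarithm of a conditional probability.

The paper is arranged as follows. Section~2 passes from ranks to a counting function with a mean value property. Section~3 proves Theorem~\ref{th:upper} and Corollary~\ref{co:stat} by comparing the texts at which this function is nearly largest and nearly smallest. Section~4 constructs the example. The conclusion explains the role of the stop symbol and lists open questions.

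\section{Restatement in terms of the counting function}

Put
\[
Q_x(z)=\#\{w:\ I(w|x)\le z\},\qquad U(x,z)=e^{-z}\bigl(1+(n-1)Q_x(z)\bigr),
\]
and write $Q(z)$ when $x$ is empty. We call $z$ the \textit{level}. Sorting nonempty words by their first letter gives $Q_x(z)=1+\sum_aQ_{xa}(z-I(a|x))$ for $z\ge0$. Equivalently,
\begin{equation}
\label{eq:mean}
U(x,z)=\sum_aP(a|x)\,U\bigl(xa,\,z-I(a|x)\bigr),\qquad z\ge0 .
\end{equation}
This is the recurrence of \cite{BL12,BL} with the past added as a variable, and the first two items below repeat the argument given there. For $z\ge-\Lambda$ let $A(z)$ and $B(z)$ be the supremum and the infimum of $U(x,s)$ over all words $x$ and all $s\ge z$.

\begin{mylemma}
\label{lem:basic}
1. $A(z)$ and $B(z)$ do not change if $s$ is restricted to $[z,z+\Lambda]$.

2. $1\le B(z)\le A(z)\le e^\Lambda$.

3. The sequence $r\,p(r)$ and the function $e^{-z}Q(z)$ have the same upper limit and the same lower limit at infinity. Both lie in $[1/(n-1),\,e^\Lambda/(n-1)]$.
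\end{mylemma}
{\bf Proof.}\
If $s>z+\Lambda$, then (\ref{eq:mean}) expresses $U(x,s)$ as an average of values at levels in $[z,s-e^{-\Lambda}]$. Finitely many repetitions prove item~1. Item~2 follows because $U(x,s)=e^{-s}$ for $-\Lambda\le s<0$, and the same repetitions express every value at a level $s\ge0$ as an average of these.

Let $z_r=-\ln p(r)$. Then $Q(z_r-0)<r\le Q(z_r)$. For $z_r\le z<z_{r+1}$ we have $r\,p(r+1)<e^{-z}Q(z)\le r\,p(r)$. These inequalities give item~3.
\quad$\square$

The function $\omega(z)=A(z)-B(z)$ is nonincreasing. Denote its limit by $\omega_\infty$. By Lemma~\ref{lem:basic},
\begin{equation}
\label{eq:Omega}
\Omega(P)\le\lim_{z\to\infty}\ln\frac{A(z)}{B(z)}\le\omega_\infty .
\end{equation}

We shall estimate $\omega_\infty$ by following a \textit{pair} $(x,z;\,y,z')$ of words with levels. Its \textit{lag} is $D=z'-z$. Typing words $(u,u')$ turns the pair into
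\[
\bigl(xu,\,z-I(u|x);\ yu',\,z'-I(u'|y)\bigr)
\]
and adds $I(u|x)-I(u'|y)$ to the lag. In a \textit{random step} we type $(a,a)$ with probability $P(a|x)$, so that $e^D$ is multiplied by $P(a|y)/P(a|x)$. By (\ref{eq:mean}), while both levels are nonnegative,
\begin{equation}
\label{eq:mart}
e^D,\qquad U(x,z),\qquad e^DU(y,z')\quad\mbox{are martingales under random steps.}
\end{equation}
In particular, some common letter does not decrease the lag and some common letter does not increase it. If $x\sim_ky$, any common letter changes the lag by at most $\var_k$.

\section{The proof of the upper bound}
\subsection{Bringing two texts together}

The arithmetic assumption is used only in the following lemma.

\begin{mylemma}
\label{lem:steer}
Under the assumptions of Theorem~\ref{th:upper}, for any $\eps>0$ and $k_0$ there is $K$ with the following property. For all words $x,y$ and all $d$ with $|d|\le\Lambda+1$ there are words $u\sim_{k_0}u'$ of length at most $K$ such that
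\[
|I(u|x)-I(u'|y)-d|\le\eps .
\]
\end{mylemma}
{\bf Proof.}\
Let first $P$ be nonlattice. Fix a nonempty word $w_1$. Either some ratio $\ell(w)/\ell(w_1)$ is irrational, or these ratios are rational with unbounded denominators. In both cases there are a word $w_2$ and a number $J$ such that every point of $[-\Lambda|w_1|,\Lambda|w_1|]$ is within $\eps/2$ of $i\ell(w_1)+j\ell(w_2)$ for some integers $|i|,|j|\le J$.

Let $N_1,N_2\ge J+k_0$. Choose $m,m'\ge N_1$ so that $d_0=I(w_1^m|x)-I(w_1^{m'}|y)$ is within $\Lambda|w_1|$ of $d$. To do this, start from $m=m'=N_1$ and increase one of the exponents. Each increment moves $d_0$ by an amount between $e^{-\Lambda}$ and $\Lambda|w_1|$, so $m$ and $m'$ are bounded independently of $x,y,d$. Take the integers $i,j$ corresponding to the point $d-d_0$, and put
\[
u=w_1^{m+i}w_2^{N_2+j},\qquad u'=w_1^{m'}w_2^{N_2}.
\]
By (\ref{eq:period}), the quantity $I(u|x)-I(u'|y)$ differs from $d_0+i\ell(w_1)+j\ell(w_2)$ by at most
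\[
J|w_2|\,\var_{N_2-J}+\bigl(J|w_1|+N_2|w_2|\bigr)\var_{N_1-J}.
\]
This is less than $\eps/2$ if first $N_2$ and then $N_1$ are taken large.

Now let $P$ be stationary and not Markov. Fix $k\ge k_0$ with $7\var_k\le\eps$. Since $\var_k>0$, there are words $s\sim_kt$, a letter $a$, and $\delta>0$ with $P(a|t)-P(a|s)\ge\delta$. By stationarity, $P(a|x)$ is an average of $P(a|x'x)$ over the words $x'$ of any given length. Hence $s$ and $t$ can be extended to the left as far as we wish without losing this inequality. Then some letter $b$ satisfies $P(b|s)-P(b|t)\ge\delta/n$. For sufficiently long $s,t$ and for $c=\delta/(2n)$ we get
\begin{equation}
\label{eq:st}
I(a|xs)-I(a|yt)\in[c,\var_k],\qquad I(b|xt)-I(b|ys)\in[c,\var_k]
\end{equation}
for all words $x,y$.

Given a pair whose words have a common suffix of length $k$, do the following.

(i) Type $N_2$ common letters, keeping the total change of the lag in $[0,2\var_k]$. For this, use a letter that does not decrease the lag when the accumulated change is at most $\var_k$, and one that does not increase it otherwise.

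(ii) Type the common word $1^{N_1}$. The lag changes by at most $N_1\var_{N_2}$.

(iii) Type $(s,t)$. The lag changes by $I(s|1^{N_1})-I(t|1^{N_1})$, with an error of at most $(|s|+|t|)\var_{N_1}$.

(iv) Type the common letter $a$.

Then repeat (i)--(iv) with $(t,s,b)$ in place of $(s,t,a)$. The main terms in (iii) cancel. Choose $N_1$ and then $N_2$ so that the changes in (ii) and the errors in (iii) total at most $c$. By (\ref{eq:st}), the whole procedure increases the lag by an amount in $[c,7\var_k]\subset[c,\eps]$. It has a fixed length and leaves a common suffix of length $k$. Exchanging the roles of the two texts gives a procedure that decreases the lag by an amount in $[c,\eps]$. It remains to type $1^k$ after both $x$ and $y$ and to apply one of the two procedures a bounded number of times.
\quad$\square$

\subsection{Keeping two texts together}

\begin{mylemma}
\label{lem:osc}
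Under the assumptions of Theorem~\ref{th:upper}, let $\eta>\beta(P)$, $\Gamma=17\Lambda e^\Lambda$, and $\eps=\sqrt{8\eta\ln\Gamma}$. Then $\omega_\infty\le34e^\Lambda\eps$.
\end{mylemma}
{\bf Proof.}\
We start from a pair at which $U$ is nearly maximal in the first component and nearly minimal in the second. We extend both words by a long common word, preserving this property and keeping the lag small. Then we show that the two values of $U$ cannot differ much.

\textit{Step 1. The parameters.}
Since $\omega_\infty\le e^\Lambda$, we may assume that $\eps\le1/30$. Note that $\ln\Gamma\ge1$, because $\Lambda\ge\ln2$. Fix $k_0\ge1$ with $2\var_{k_0}\le\eps$. Take $K$ from Lemma~\ref{lem:steer} for this $k_0$ and the accuracy $\eps/2$. Put $C_1=3(1+K\Lambda+\Lambda)$ and fix $R\ge\Lambda$.

Let $V(m)=\sum_{k<m}\var_k^2$. The sequence $V(m)-\eta\ln m$ is unbounded below, so it reaches a new minimum infinitely often. At each such $m$,
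\begin{equation}
\label{eq:good}
V(m)-V(k)\le\eta\ln(m/k),\qquad1\le k\le m.
\end{equation}
Take such an $m$, sufficiently large in terms of everything fixed so far, and put
\[
Z=\tfrac14e^{-\Lambda}m,\qquad m_1=\lfloor Z/(4\Lambda)\rfloor,\qquad\nu=\eps/(C_1m).
\]
Then $m/m_1\le\Gamma$. The product $\nu Z$ does not depend on $m$, so we may assume that $\omega(Z/2)-\omega_\infty\le\nu Z/2$.

\textit{Step 2. The initial pair.}
Choose $z_0\in[Z/2,2Z]$ at which $\omega(s)+\nu s$ is within $\nu$ of its supremum on this interval. Comparison with $s=2Z$ gives $2Z-z_0\le Z/2+1$, so $z_0\ge Z$. For $Z/2\le s\le z_0$ we have $\omega(s)-\omega(z_0)\le\nu(1+z_0-s)$. Put $A_0=A(z_0)$ and $B_0=B(z_0)$. As $A$ is nonincreasing and $B$ is nondecreasing, for all $x$ and all $s\ge Z/2$ we get
\begin{equation}
\label{eq:env}
B_0-\nu\bigl(1+(z_0-s)_+\bigr)\le U(x,s)\le A_0+\nu\bigl(1+(z_0-s)_+\bigr).
\end{equation}

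By Lemma~\ref{lem:basic} there is a pair with $z,z'\in[z_0,z_0+\Lambda]$ such that $U(x,z)\ge A_0-\nu$ and $U(y,z')\le B_0+\nu$. For any pair put
\[
X=e^D-1-7\eps .
\]
By Lemma~\ref{lem:steer} we can type words $u\sim_{k_0}u'$ of length at most $K$ that bring $D$ within $\eps/2$ of $\ln(1+7\eps)$. Then $|X|\le\eps$.

The new pair is still nearly extremal. Indeed, by (\ref{eq:env}) the function
\[
w\mapsto A_0+\nu(1+K\Lambda)-U\bigl(xw,\,z-I(w|x)\bigr)
\]
is nonnegative on the words of length $|u|$. By (\ref{eq:mean}) its mean with weights $P(w|x)$ is at most $\nu(2+K\Lambda)$. Since $P(u|x)\ge e^{-K\Lambda}$, its value at $u$ is $O(1/m)$. The same argument applies to the second component. Denoting the new pair again by $(x,z;\,y,z')$, we obtain
\begin{equation}
\label{eq:start}
A_0-U(x,z)\le C_2/m,\qquad U(y,z')-B_0\le C_2/m,
\end{equation}
where $C_2$ does not depend on $m$.

\textit{Step 3. Selection of the common word.}
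Assign the time $k_0$ to this pair, and let each further common letter increase the time by 1. At time $k$ we have $x\sim_ky$. If $|X|\le7\eps$, then $1\le e^D\le3/2$, and the value $X'$ after the next common letter satisfies
\begin{equation}
\label{eq:step}
|X'-X|\le2\var_k\le\eps .
\end{equation}
For $k_0\le k\le m_1$ define the \textit{deficit}
\[
\Delta=A_0-U(x,z)+e^D\bigl(U(y,z')-B_0\bigr)+\eps k/m .
\]
At these times both levels are at least $z_0-(K+k)\Lambda\ge Z/2$. By (\ref{eq:env}) and the choice of $C_1$, we have $\Delta\ge0$ whenever $|X|\le7\eps$. By (\ref{eq:mart}), a random step gives $\E X'=X$ and $\E\Delta'=\Delta+\eps/m$.

Let $\rho(t)=|t|$ for $|t|\ge\eps$ and $\rho(t)=(t^2+\eps^2)/(2\eps)$ for $|t|\le\eps$. Then $\rho(t)\ge|t|$, and $\rho'$ is Lipschitz with constant $1/\eps$. Put
\[
G_k=\exp\bigl\{4\eps^{-2}(V(m)-V(k))\bigr\},\qquad c_k=3\eps+\frac\eps m\sum_{k_0<i\le k}G_i .
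\]
By (\ref{eq:good}), $1\le G_k\le\sqrt{m/k}$. Hence $3\eps\le c_k\le5\eps$. We claim that the common letters can be selected so that
\begin{equation}
\label{eq:inv}
|X|\le5\eps,\qquad\rho(X)+G_k\Delta\le c_k
\end{equation}
at all times $k_0\le k\le m_1$.

At time $k_0$ this holds because $\rho(X)\le\eps$ and, by (\ref{eq:start}), $G_{k_0}\Delta=O(m^{-1/2})$. Suppose that it holds at a time $k<m_1$, and make a random step. If $|X|\ge2\eps$, then by (\ref{eq:step}) the function $\rho$ is linear on the range of $X'$, so $\E\rho(X')=\rho(X)$. If $|X|<2\eps$, then $\E\rho(X')\le\rho(X)+2\var_k^2/\eps$ and $c_k-\rho(X)\ge\eps$. Since $c_k-\rho(X)\ge G_k\Delta\ge0$, in both cases
\[
c_k-\E\rho(X')\ge\Bigl(1-\frac{2\var_k^2}{\eps^2}\Bigr)\bigl(c_k-\rho(X)\bigr)
\ge e^{-4\var_k^2/\eps^2}G_k\Delta=G_{k+1}\Delta .
\]
Here we used $1-t\ge e^{-2t}$ for $0\le t\le1/2$. It follows that
\[
\E\bigl(\rho(X')+G_{k+1}\Delta'\bigr)\le c_k+G_{k+1}\eps/m=c_{k+1}.
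\]
Select a letter for which $\rho(X')+G_{k+1}\Delta'\le c_{k+1}$. By (\ref{eq:step}), $|X'|\le6\eps$. Therefore $\Delta'\ge0$, and so $|X'|\le c_{k+1}\le5\eps$. This proves the claim.

Consider the martingale
\[
M=U(x,z)-e^DU(y,z')=(n-1)e^{-z}\bigl(Q_x(z)-Q_y(z')\bigr).
\]
At time $m_1$, (\ref{eq:inv}) gives $\Delta\le5\eps$ and $e^D\le1+12\eps$. Hence its value at that time satisfies
\begin{equation}
\label{eq:Mlow}
M_{m_1}\ge A_0-e^DB_0-5\eps\ge\omega_\infty-17e^\Lambda\eps .
\end{equation}

\textit{Step 4. The comparison.}
From time $m_1$ make random steps until $z\le R$ or $|X-X_{m_1}|\ge\eps$. Every letter lowers $z$ by at least $e^{-\Lambda}$, and initially $z\le2Z+\Lambda$, so we stop before time $m$. Up to and including the stop, $|X|\le7\eps$ and $z'\ge z\ge R-\Lambda\ge0$. By Chebyshev's inequality for the martingale $X$, together with (\ref{eq:step}) and (\ref{eq:good}), the probability that $|X-X_{m_1}|\ge\eps$ at the stop is at most
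\[
4\eps^{-2}\bigl(V(m)-V(m_1)\bigr)\le4\eps^{-2}\eta\ln\Gamma=1/2 .
\]
On this event $M\le\omega(R-\Lambda)$ at the stop, because $e^D\ge1$.

Otherwise we stop with $z\le R$ and $D\ge\ln(1+\eps)$. A word $w$ with $I(w|x)\le z$ then has at most $Re^\Lambda$ letters. For large $m$ it satisfies
\[
I(w|y)\le z+Re^\Lambda\var_{m_1}\le z'.
\]
Thus $Q_x(z)\le Q_y(z')$, that is, $M\le0$. By optional stopping, $M_{m_1}\le\omega(R-\Lambda)/2$. Comparing this with (\ref{eq:Mlow}), we get
\[
\omega_\infty\le17e^\Lambda\eps+\omega(R-\Lambda)/2 .
\]
This inequality does not involve $m$. Letting $R\to\infty$ proves the lemma.
\quad$\square$

As $\eta\downarrow\beta(P)$, Lemma~\ref{lem:osc} and (\ref{eq:Omega}) give the inequality of Theorem~\ref{th:upper}.

\subsection{Calculation of the constant}

Let $\beta(P)=0$. Then $\omega_\infty=0$, so $e^{-z}Q_x(z)$ tends to a constant $c>0$ uniformly in $x$. By Lemma~\ref{lem:basic}, $r\,p(r)\to c$. It remains to show that $h=1/c$.

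After a word $x$, type letters until the value of $I(\cdot|x)$ first exceeds $z$. The mean number of letters typed is
\[
\sum_{w:\,I(w|x)\le z}P(w|x)=e^{-z}Q_x(z)+\int_0^ze^{-s}Q_x(s)\,ds=cz+o(z),
\]
uniformly in $x$. Fix $z$ and cut the infinite random text $a_1a_2\ldots$ into consecutive blocks by this rule. Each block adds to $I$ an amount in $(z,z+\Lambda]$. Its length is bounded and has conditional mean $cz+o(z)$. By the strong law for bounded martingale differences, almost surely all limit points of $m/I(a_1\ldots a_m)$ lie within a nonrandom distance from $c$, and this distance tends to zero as $z\to\infty$. Hence $I(a_1\ldots a_m)/m\to1/c$ almost surely. By bounded convergence $h=1/c$, and Theorem~\ref{th:upper} is proved.
\quad$\square$

\medskip\noindent
{\bf Proof of Corollary~\ref{co:stat}.}\
By Theorem~\ref{th:upper} we need only show that a lattice Markov chain violates (\ref{eq:law}). Let $\var_k=0$. For $|w|>k$ the difference $I(w)-\ell(w)$ depends only on the first $k$ and the last $k$ letters of $w$. Therefore all values $I(w)$ lie in finitely many cosets of $\tau\mathbb Z$. So $Q$ is constant on intervals of a fixed length situated arbitrarily far out, and $e^{-z}Q(z)$ has no positive limit.
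\quad$\square$

\section{Construction of the example}

The monkey will usually type with a lattice vector $\mathbf q$ close to $\mathbf p$. During long runs of one letter it switches to $\mathbf p$, which gives the required periods. Such a run moves the logarithm of the probability of the text off the lattice. The monkey records this displacement as a \textit{debt}. It repays the debt by small biases of later letters, which become weaker as the debt gets older. The condition $\beta(\mathbf v)>0$ will ensure that debts are repaid in finite mean time.

\subsection{The typing rules}

Let $\ell_{\min}$ and $\ell_{\max}$ be the least and the greatest of the numbers $-\ln p_a$. For $0<t\le\ell_{\min}$ put $m_a=\lceil-t^{-1}\ln p_a\rceil$. Let $\tau$ be the root of $\sum_ae^{-\tau m_a}=1$, and put $q_a=e^{-\tau m_a}$. The ratios $tm_a/(-\ln p_a)$ lie in $[1,1+t/\ell_{\min}]$, so $t/\tau$ lies there too. Hence
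\begin{equation}
\label{eq:q}
t/2\le\tau\le t,\qquad\ln q_a\in\tau\mathbb Z,\qquad|\ln(q_a/p_a)|\le C_0\tau,
\end{equation}
where $C_0=2\ell_{\max}/\ell_{\min}$.

The following quantities depend only on $\mathbf p$ and, in the last case, on an integer $N\ge2$:
\begin{gather*}
\theta=\frac{1+\max_ap_a}2,\qquad\kappa=\frac{p_1p_2(p_1+p_2)}{18},\qquad K_0=1+\sum_{l\ge1}l\,\theta^{l/2-2},\\
\lambda=\min\Bigl\{\frac12\ln\frac1\theta,\ \frac\kappa{8K_0}\Bigr\},\qquad\zeta_N=\sum_{l>N}\theta^{l/2-2}.
\end{gather*}
We take $N$ so large that $3\zeta_N\le\lambda$ and that condition (\ref{eq:N}) below holds. That condition also involves only $\mathbf p$ and $N$. Put
\[
\alpha_k=\min\Bigl\{1,\Bigl(\frac{\eps v_{k+1}}{4C_0\tau}\Bigr)^2\Bigr\},\qquad W(m)=\exp\Bigl\{\lambda\sum_{k=1}^m\alpha_k\Bigr\}.
\]
There is $t_0=t_0(\mathbf p,\mathbf v)\in(0,\ell_{\min}]$ such that $\tau\le\eps t_0$ implies
\begin{gather}
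\label{eq:small}
e^\tau\le4/3,\qquad q_a\ge p_a/2,\qquad p_ae^{2C_0\tau}\le\theta,\qquad4C_0\tau\le\eps v_{N+1},\\
\label{eq:W}
W(m)\ge1+\lambda m\quad\mbox{for all }m\ge0 .
\end{gather}
Only (\ref{eq:W}) needs an explanation. The numbers $\alpha_k$ depend on $\tau$ and $\eps$ through $\tau/\eps$ and do not decrease when this ratio decreases. Since $v_k\to0$ and $\beta(\mathbf v)>0$, for a sufficiently small ratio (\ref{eq:W}) holds for all $m$ beyond some $m_0$. Decrease the ratio further until $\alpha_k=1$ for $k\le m_0$. Then (\ref{eq:W}) holds for $m\le m_0$ as well. We now fix $t=\eps t_0$.

Cut the text after every letter that differs from the preceding one, and call the pieces \textit{rounds}. A round that follows the letter $a$ has the form $a^{L-1}b$ with $b\ne a$. The \textit{state} of the monkey consists of the last letter, the number $j\ge0$ of letters already typed in the current round, and a finite list of debts. A debt has a value $y\in(0,1)$ and an \textit{age}, which is the number of letters typed since the beginning of the round that created it. Put
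\[
Y(y)=1+(e^\tau-1)y,\qquad\xi_1=q_2,\quad\xi_2=-q_1,\quad\xi_a=0\ \mbox{ for }a>2.
\]
The next letter is chosen as follows.

\textit{Rule 1 (repayment).} Suppose that $j=0$ and there are debts. Let the youngest have value $y$ and age $k$. Let $s$ be the largest number in $[0,\sqrt{\alpha_k}]$ such that $y+s\xi_a\in[0,1]$ for all $a$. The letter $a$ is typed with probability
\[
q_a\,Y(y+s\xi_a)/Y(y),
\]
and the value of the debt becomes $y+s\xi_a$. If this is 0 or 1, the debt is deleted. The probabilities sum to 1 because $Y$ is affine and $\sum_aq_a\xi_a=0$.

\textit{Rule 2.} If $j\ge N$, the letter has distribution $\mathbf p$.

\textit{Rule 3.} In all other cases it has distribution $\mathbf q$.

At the end of a round of length $L>N$, let $F$ be the product of the ratios $p_a/q_a$ over its letters typed by Rule~2. There is exactly one $y\in[0,1)$ with $\ln Y(y)-\ln F\in\tau\mathbb Z$. If $y\ne0$, a debt of value $y$ and age $L$ is created.

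Let $\sigma_a$ be the state with last letter $a$, with $j=0$, and without debts. We consider the countably many states that can be reached from these. Write $\sigma w$ for the state reached from $\sigma$ by typing $w$, and $P_\sigma(w)$ for the probability of typing $w$ from $\sigma$. Since $1\le Y\le e^\tau$, (\ref{eq:q}) and (\ref{eq:small}) give
\begin{equation}
\label{eq:close}
|\ln(P_\sigma(a)/p_a)|\le2C_0\tau,\qquad P_\sigma(a)\le\theta .
\end{equation}

When $w$ is typed from $\sigma$, call a round \textit{late} if at least two letters of $w$ precede it. The boundaries of late rounds can be read from $w$. Moreover, the evolution of a debt along a given text is not affected by older debts. Consequently,
\begin{equation}
\label{eq:local}
\begin{array}{c}
\mbox{the late rounds, the debts they create, and all repayments}\\
\mbox{of these debts are determined by $w$ and do not depend on $\sigma$.}
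\end{array}
\end{equation}

\begin{mylemma}
\label{lem:var}
If $|w|=k$, then $|\ln(P_{\sigma w}(a)/P_{\sigma'w}(a))|\le\eps v_k$ for all $\sigma,\sigma',a$.
\end{mylemma}
{\bf Proof.}\
For $k\le N+1$ use (\ref{eq:close}) and (\ref{eq:small}). Let $k\ge N+2$. If the last $N+1$ letters of $w$ coincide, then Rule~2 applies in both states. Otherwise both states have the same $j<N$, and the distributions can differ only if $j=0$.

By (\ref{eq:local}) the two states have the same debts of age at most $k-2$. If there are any, the distributions coincide. If there are none, each state either uses $\mathbf q$ or repays a debt of age at least $k-1$. In the latter case $\ln q_a$ is changed by at most $(e^\tau-1)s\le2\tau\sqrt{\alpha_{k-1}}$. So the quantity in the lemma is at most $4\tau\sqrt{\alpha_{k-1}}\le\eps v_k$.
\quad$\square$

\subsection{Estimation of the repayment time}

An old debt has to wait while younger ones are repaid, and $\alpha_k$ may fall sharply during the wait. The next inequality handles this with no regularity assumption on $\mathbf v$.

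\begin{mylemma}
\label{lem:W}
For integers $k\ge1$ and $T\ge0$,
\[
W(k+T)\le W(k)\bigl(1+8\alpha_k(W(T)-1)\bigr).
\]
\end{mylemma}
{\bf Proof.}\
Let $m=\lceil1/(\lambda\alpha_k)\rceil$. Then $\lambda\alpha_km\le2$, and $W(m)-1\ge1/\alpha_k$ by (\ref{eq:W}). If $T\le m$, then
\[
W(k+T)/W(k)\le e^{\lambda\alpha_kT}\le1+4\lambda\alpha_kT\le1+4\alpha_k(W(T)-1).
\]
If $T>m$, then the monotonicity of $(\alpha_i)$ gives
\[
\frac{W(k+T)}{W(k)}\le e^2\,\frac{W(k+T)}{W(k+m)}\le e^2\,\frac{W(T)}{W(m)}\le e^2\,\frac{W(T)-1}{W(m)-1}\le8\alpha_k(W(T)-1).
\quad\square
\]

A \textit{cycle} starts at the beginning of a round. It lasts until the first end of a round at which no debt created since its start remains, a debt created at that very moment included. Denote its length by $T\le\infty$ and the length of its first round by $L$.

\begin{mylemma}
\label{lem:cycle}
For a cycle starting from any state with $j=0$,
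\[
\E\bigl(W(T)-1\bigm|\mbox{first letter}\bigr)\le K_0\lambda,\qquad
\E\bigl(W(T)\bigm|\mbox{first round}\bigr)\le3e^{\lambda L}.
\]
\end{mylemma}

\begin{myCo}
\label{co:pi}
The chain of states is irreducible, aperiodic, and positive recurrent. Under its stationary distribution $\pi$, the position $j$ and the number $d$ of debts satisfy
\[
\pi(j\ge l)\le\theta^l,\qquad\E_\pi d\le3\zeta_N/\lambda .
\]
\end{myCo}
{\bf Proof of Lemma~\ref{lem:cycle}.}\
Let $\phi(y)=2+y(1-y)$ for $0<y<1$, and $\phi(0)=\phi(1)=1$. Consider one application of Rule~1. If $s=\sqrt{\alpha_k}$, then
\[
\sum_aq_a\phi(y+s\xi_a)\le\phi(y)-\alpha_k\sum_aq_a\xi_a^2=\phi(y)-\alpha_kq_1q_2(q_1+q_2).
\]
If $s<\sqrt{\alpha_k}$, then one of the letters 1 and 2 deletes the debt. The sum is then at most $\phi(y)-\min\{q_1,q_2\}$, so the same final bound holds. Put $\Phi=\phi/Y$. As $\phi\le9/4$ and $q_a\ge p_a/2$, under the probabilities of Rule~1 the new value $y'$ satisfies
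\begin{equation}
\label{eq:Phi}
\E\,\Phi(y')=\frac1{Y(y)}\sum_aq_a\phi(y+s\xi_a)\le(1-\kappa\alpha_k)\Phi(y).
\end{equation}
Note that $3/4\le\Phi\le9/4$.

Write $T\wedge m=\min\{T,m\}$. We prove by induction on $m$ that the first inequality of the lemma holds with $T\wedge m$ in place of $T$, for all initial states. For $m=0$ this is trivial. Assume it for $m$.

If the first round creates no debt, then $T=L$. Suppose that it creates one. The rest of the cycle then consists of consecutive cycles of lengths $T_1,T_2,\ldots$, each beginning with a repayment of this debt. The last of them is the one whose first letter deletes it. Let $y_i$ be the value of the debt after $i$ repayments, and put
\[
k_0=L,\qquad k_i=k_{i-1}+(T_i\wedge m).
\]
Let $J$ be the first index at which $y_i\in\{0,1\}$ or $k_i\ge m+1$. This index is bounded, and $T\wedge(m+1)\le k_J$. For $i<J$ no truncation has occurred, so $k_i$ is the age of the debt at its next repayment.

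The value $y_{i+1}$ is determined by the first letter of the next cycle. Condition on that letter, apply Lemma~\ref{lem:W} and the induction hypothesis, and then apply (\ref{eq:Phi}). For $i<J$ this bounds the conditional mean of $W(k_{i+1})\Phi(y_{i+1})$ by
\[
(1+8K_0\lambda\alpha_{k_i})(1-\kappa\alpha_{k_i})\,W(k_i)\Phi(y_i)\le W(k_i)\Phi(y_i).
\]
By optional stopping,
\begin{equation}
\label{eq:three}
\E\bigl(W(T\wedge(m+1))\bigm|\mbox{first round}\bigr)\le3W(L)\le3e^{\lambda L}.
\end{equation}

Given the first letter, the event $L=l$ has probability at most $\theta^{l-2}$. Also $e^{\lambda l}\le\theta^{-l/2}$, and a debt can be created only if $L>N$. Therefore, given the first letter,
\[
\E\bigl(W(T\wedge(m+1))-1\bigr)\le\E(e^{\lambda L}-1)+3\zeta_N\le(K_0-1)\lambda+\lambda .
\]
This completes the induction. Letting $m\to\infty$ here and in (\ref{eq:three}) proves both inequalities.
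\quad$\square$

\medskip\noindent
{\bf Proof of Corollary~\ref{co:pi}.}\
A cycle that starts in the finite set $\{\sigma_1,\ldots,\sigma_n\}$ ends in this set, and $\E T\le K_0$ by Lemma~\ref{lem:cycle} and (\ref{eq:W}). Moreover, $\sigma_ab=\sigma_b$ for $b\ne a$. This gives irreducibility and positive recurrence. The words $21$ and $121$ both lead from $\sigma_1$ to $\sigma_1$, which gives aperiodicity.

The event $j\ge l$ means that each of the last $l$ letters repeated its predecessor, so its probability is at most $\theta^l$. Thus a round of length $L$ ends at a given moment with probability at most $\theta^{L-1}$. A debt created by this round disappears by the end of the cycle that the round begins. By Lemma~\ref{lem:cycle} and (\ref{eq:W}), its mean lifetime is at most $3e^{\lambda L}/\lambda$. By stationarity,
\[
\E_\pi d=\sum_{i\ge0}\Pr\{\mbox{a debt is created at time 0 and is present at time }i\}.
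\]
This is at most $\sum_{L>N}3\theta^{L-1}e^{\lambda L}/\lambda\le3\zeta_N/\lambda$.
\quad$\square$

\subsection{The oscillation of the stationary source}

Define
\[
P(w)=\sum_\sigma\pi(\sigma)P_\sigma(w).
\]
The text is a function of an irreducible aperiodic stationary Markov chain, so this source is stationary and mixing. The conditional probability $P(a|x)$ is an average of the numbers $P_{\sigma x}(a)$. Hence (\ref{eq:close}) and Lemma~\ref{lem:var} give item~1 of Theorem~\ref{th:example}. By Rule~2, $P(a|a^i)=p_a$ for $i>N$, which gives item~2.

For item~3 we must show that averaging over the initial state does not blur the lattice. This requires an error that is small in comparison with $\tau$. Put
\[
\gamma_N=\frac{3\zeta_N}\lambda+\sum_{i\ge1,\ j\ge0,\ i+j\ge N}i\,\theta^{i+j-1},\qquad
\delta_N=2\theta^N+(2+128C_0)\gamma_N .
\]
These numbers depend only on $\mathbf p$ and $N$ and tend to zero as $N\to\infty$. The remaining condition on $N$ is
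\begin{equation}
\label{eq:N}
16(n-1)\,\delta_N\le\ln(1/\theta).
\end{equation}

\begin{mylemma}
\label{lem:lattice}
For every $m\ge1$, the words $w$ of length $m$ for which $I(w)$ is at distance at least $\tau/4$ from $\tau\mathbb Z$ have total probability at most $\delta_N$.
\end{mylemma}
{\bf Proof.}\
Choose $(\sigma,w)$, $|w|=m$, with probability $\pi(\sigma)P_\sigma(w)$. Let $q(w)$ be the product of the $q_a$ over the letters of $w$. Then $P_\sigma(w)/q(w)$ is a product of factors $p_a/q_a$ from Rule~2 and factors $Y(y')/Y(y)$ from Rule~1. The factors of Rule~1 that belong to one debt telescope to a number in $[e^{-\tau},e^\tau]$.

Call a state \textit{clean} if it has no debts and $j<N$. Suppose that $\sigma$ and $\sigma w$ are clean. Then every round that uses Rule~2 is completed, and its debt, if any, is deleted. This round and its debt together contribute the factor $F\,Y(y_{\rm final})/Y(y_{\rm initial})$, or just $F$ if no debt is created. In both cases the logarithm of the factor is in $\tau\mathbb Z$. So $\ln P_\sigma(w)\in\tau\mathbb Z$. Both $\sigma$ and $\sigma w$ have distribution $\pi$, and by Corollary~\ref{co:pi},
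\begin{equation}
\label{eq:clean}
\Pr\{\ln P_\sigma(w)\notin\tau\mathbb Z\}\le2\theta^N+2\gamma_N .
\end{equation}

Next we compare $P(w)$ with $P_\sigma(w)$. By (\ref{eq:local}) we can write $P_\sigma(w)=R(w)S(\sigma,w)$, where $R(w)$ collects $q(w)$ and the factors of the late rounds and their debts. The factor $S$ comes from the debts of $\sigma$ and from at most two rounds that are not late, together with their debts. Let $i(w)$ be the length of the initial run of equal letters in $w$. These rounds contain at most $i(w)+1$ letters of $w$, and they do not use Rule~2 unless $j(\sigma)+i(w)\ge N$. Therefore
\[
|\ln S(\sigma,w)|\le4C_0\tau\,\Xi(\sigma,w),\qquad
\Xi(\sigma,w)=d(\sigma)+i(w)\,\mathbf 1\{j(\sigma)+i(w)\ge N\}.
\]
Given $\sigma$, the event $i(w)=i$ has probability at most $\theta^{i-1}$. Let $\sigma'$ have distribution $\pi$ and be independent of $(\sigma,w)$. By Corollary~\ref{co:pi}, both $\Xi(\sigma,w)$ and $\Xi(\sigma',w)$ have mean at most $\gamma_N$.

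Put $\chi=P(w)/P_\sigma(w)=\E_{\sigma'}S(\sigma',w)/S(\sigma,w)$. Jensen's inequality gives
\[
1-\chi\le-\ln\chi\le4C_0\tau\bigl(\Xi(\sigma,w)+\E_{\sigma'}\Xi(\sigma',w)\bigr).
\]
Since $\E\chi=1$, we get $\E|\chi-1|=2\,\E(1-\chi)_+\le16C_0\tau\gamma_N$. The inequality $|\ln\chi|\ge\tau/4$ implies $|\chi-1|\ge\tau/8$, so it has probability at most $128C_0\gamma_N$. Together with (\ref{eq:clean}) this proves the lemma.
\quad$\square$

\medskip\noindent
{\bf Completion of the proof of Theorem~\ref{th:example}.}\
Let $z_k=k\tau+\tau/4$, and let $\mu_k$ be the sum of $P(w)$ over the words of all lengths with $z_k<I(w)\le z_k+\tau/2$. A word with $I(w)\le m\tau$ has at most $m\tau/\ln(1/\theta)$ letters. By Lemma~\ref{lem:lattice} and (\ref{eq:N}),
\[
\sum_{k=0}^{m-1}\mu_k\le\frac{\delta_Nm\tau}{\ln(1/\theta)}\le\frac{m\tau}{16(n-1)} .
\]
Hence $\mu_k\le\tau/(8(n-1))$ for infinitely many $k$.

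Put $f(z)=e^{-z}Q(z)$. Every word counted in $\mu_k$ has probability at least $e^{-z_k-\tau/2}$, so
\[
f(z_k+\tau/2)\le e^{-\tau/2}f(z_k)+\mu_k .
\]
Let $f_-$ and $f_+$ be the lower and upper limits of $f$. By Lemma~\ref{lem:basic}, $f_-\ge1/(n-1)$. Passing to the limit along the above values of $k$, we obtain $(1-\tau/8)f_-\le e^{-\tau/2}f_+$. Thus
\[
\Omega(P)=\ln(f_+/f_-)\ge\tau/2+\ln(1-\tau/8)\ge\tau/4\ge\eps t_0/8 .
\quad\square
\]

\section{Conclusion}

Among conditions that bound the variations by a given sequence tending to zero, $\beta(\mathbf v)=0$ is exactly the one under which the nonlattice assumption guarantees the exact power law. Beyond this threshold the periods no longer decide the matter. In the example they can be incommensurable, while most words of each length, counted by probability, have $I(w)$ close to a lattice.

Our theorems concern the model without a stop symbol. For independent letters the two models are equivalent \cite{BL}, but with memory they are not. Let the stop symbol have probability $p_0>0$, and let $\sum_{a=1}^np_a^\gamma=1$. Take $u_k\downarrow0$ with $\sum u_k=\infty$. Give the letter $a$ at the $k$th place the probability $p_ae^{-u_k}$, and give the remainder to the stop symbol. The variations of this nonstationary model are $O(u_k)$. The probability of a word of length $m$ is multiplied by at most $p_0^{-1}\exp(-u_1-\cdots-u_m)$, so $r^{1/\gamma}p(r)\to0$. Thus, with a stop symbol, variations of order $1/k$ can already destroy the power order $r^{-1/\gamma}$. Without it the martingale property (\ref{eq:mart}) moves the threshold to $k^{-1/2}$.

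Two questions remain open. We have not found the best constant in the bound $\Omega(P)\le C\sqrt{\beta(P)}$. Also, our example oscillates because of one hidden lattice. It would be interesting to know whether a stationary mixing source with $\var_k=O(k^{-1/2})$ can make $e^{-z}Q(z)$ oscillate with two incommensurable frequencies.

\end{document}
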